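# On the relation between projected-ecdf and Sobolev tests of uniformity on the hypersphere

Claude

*Autonomous unpublished manuscript*

**Abstract.** The main theorem of García-Portugués, Navarro-Esteban and Cuesta-Albertos (2020) states two inclusions between their projected-ecdf statistics and the Sobolev statistics. We prove the first in a few lines and sharpen it to a necessary and sufficient condition on the weight. The second asserts that finite Sobolev statistics are projected-ecdf statistics with finite signed weights. It holds on the circle, but we show that it is false in every higher dimension. It becomes true in all dimensions if the weight may be σ-finite, and we construct that weight with one substitution and one integration by parts.

**Keywords:** Abel equation; Directional data; Sobolev tests; Spherical caps; Uniformity.

## 1 Introduction

A basic question about directions $X_1,\dots,X_n$ on the unit sphere $\Omega_q\subset\mathbb R^{q+1}$, $q\ge1$, is whether they are an independent sample from the uniform law $\nu_q$. We call this hypothesis $\mathcal H_0$. Many tests of $\mathcal H_0$ belong to the Sobolev class $\mathcal S$ of Beran (1968) and Giné (1975). The Rayleigh and Bingham tests lie in its subclasses $\mathcal S_\ell$, which use finitely many harmonics.

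García-Portugués, Navarro-Esteban and Cuesta-Albertos (2020), henceforth GNC, built another family from the empirical cumulative distribution functions (ecdfs) of the projected sample. Probability weights give a class $\mathcal P_+$, and finite, signed, absolutely continuous weights give a class $\mathcal P_\pm$. Their Theorem 2 states:

- **(A)** $\mathcal P_+\subset\mathcal S$, and the Anderson–Darling statistic $P^{\rm AD}_{n,q}$ belongs to $\mathcal S$.
- **(B)** $\mathcal S_\ell\subset\mathcal P_\pm$ for all $\ell\ge1$.

We give a short proof of (A), in a stronger form, and of (B) for $q=1$. **For $q\ge2$, (B) cannot be proved as stated, because it is false.** In fact, $\mathcal S_\ell\cap\mathcal P_\pm=\{0\}$. We prove this, and we prove (B) in every dimension with "finite" relaxed to "σ-finite". All references to GNC concern the 2020 arXiv text, which we have not compared with the 2023 journal version.

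Section 2 describes the projected-ecdf statistics and their kernels. Section 3 contains the corrected theorem and its consequences, and Section 4 compares the argument with the original one. All proofs are in Appendix A. They use no result of GNC.

## 2 Projected-ecdf statistics

### 2.1 Background

Fix $q\ge1$ and $n\ge2$. Let $\gamma\sim\nu_q$, and write $\mathbb E$ and $\mathbb P$ for expectation and probability over $\gamma$. For any $\mathbf u\in\Omega_q$, the projection $\gamma\cdot\mathbf u$ has distribution function $F$ with density
$$F'(x)=\mathrm B(\tfrac12,\tfrac q2)^{-1}(1-x^2)^{q/2-1},\qquad |x|<1.$$
Integrating near the endpoints gives, for a constant $C$ depending on $q$,
$$F(x)(1-F(x))\le C(1-x^2)^{q/2}.\tag{1}$$

Given a weight $W$ on $[0,1]$, let $\mu$ be its image under $F^{-1}$, so that $d\mu(x)=dW(F(x))$. Then $W$ is finite, or absolutely continuous, exactly when $\mu$ is. With $F_{n,\gamma}$ the ecdf of $\gamma\cdot X_1,\dots,\gamma\cdot X_n$, the statistic of GNC is
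$$P^W_{n,q}:=n\int_{-1}^1\mathbb E\big[(F_{n,\gamma}(x)-F(x))^2\big]\,d\mu(x).\tag{2}$$
The choice $dW(u)=du/(u(1-u))$ defines $P^{\rm AD}_{n,q}$.

In discrepancy theory, (2) is $n$ times a squared, weighted spherical cap discrepancy. Its expression as a sum over pairs is the invariance principle of Stolarsky (1973); see Brauchart and Dick (2013, Section 5) for the weighted form.

### 2.2 Kernel form of $P^W_{n,q}$

Put $e_x(z):=1_{\{z\le x\}}-F(x)$. By rotation invariance,
$$K_x(\mathbf u\cdot\mathbf v):=\mathbb E[e_x(\gamma\cdot\mathbf u)\,e_x(\gamma\cdot\mathbf v)]$$
defines a function $K_x$ on $[-1,1]$. The Cauchy–Schwarz inequality and averaging over $\mathbf v$ give, respectively,
$$|K_x|\le K_x(1)=F(x)(1-F(x)),\qquad\int K_x(z)\,dF(z)=0.\tag{3}$$

Call a positive σ-finite measure $W$ *admissible* if
$$\int_0^1u(1-u)\,dW(u)<\infty.$$
Differences of such measures are also called admissible, with integrals defined by linearity. Every finite signed measure is admissible. So is the Anderson–Darling weight, for which the integral equals $1$.

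Write $V_n(g):=n^{-1}\sum_{i,j=1}^ng(X_i\cdot X_j)$. For admissible $W$, expanding the square in (2) and using (3) gives
$$P^W_{n,q}=V_n(g_W),\qquad g_W(z):=\int K_x(z)\,d\mu(x),\qquad\int g_W\,dF=0.\tag{4}$$

The derivative of $K_x$ with respect to the angle is elementary. For $0\le\varphi<\pi$, let
$$D_x(\varphi):=\begin{cases}\big(1-x^2/\cos^2(\varphi/2)\big)^{(q-1)/2},&|x|<\cos(\varphi/2),\\0,&\text{otherwise.}\end{cases}$$

**Proposition 1.** *If $W$ is admissible and $\theta\in[0,\pi]$, then*
$$g_W(1)-g_W(\cos\theta)=\frac1{2\pi}\int_0^\theta\int_{-1}^1D_x(\varphi)\,d\mu(x)\,d\varphi.\tag{5}$$

**Remark 1.** For a point mass $\mu$, (5) computes the overlap of two equal caps, and we claim no novelty for it. Formulas for this overlap appear in Brauchart et al. (2020, Section 4) and in Proposition 2 of GNC. The idea of differentiating an overlap volume to obtain an Abel-type equation for a mixing measure is known from Euclidean space (Gneiting, 1999).

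## 3 Connection with the Sobolev class

### 3.1 Sobolev statistics

Let $T_k$ and $C_k^\alpha$ be the Chebyshev and Gegenbauer polynomials. Set $h_0:=1$ and, for $k\ge1$,
$$h_k:=2T_k\quad(q=1),\qquad h_k:=\Big(1+\frac{2k}{q-1}\Big)C_k^{(q-1)/2}\quad(q\ge2).$$
The addition formula (Dai and Xu, 2013, Section 1.2) states that $h_k(\mathbf u\cdot\mathbf v)=\sum_{r=1}^{d_k}Y_{k,r}(\mathbf u)Y_{k,r}(\mathbf v)$. Here the $Y_{k,r}$ are the real spherical harmonics, orthonormal in $L^2(\nu_q)$, and $d_k$ is the number of those with degree $k$. Hence
$$\mathbb E[h_j(\gamma\cdot\mathbf u)h_k(\gamma\cdot\mathbf v)]=\delta_{jk}h_k(\mathbf u\cdot\mathbf v),\qquad|h_k|\le h_k(1)=d_k.\tag{6}$$

In particular, the $h_k$ are the orthogonal polynomials of $F$. They form a basis of $L^2(dF)$ by the Weierstrass theorem. Their zeros all lie in $(-1,1)$ (Szegő, 1975, Theorem 3.3.1), so
$$h_k'(1)>0,\qquad k\ge1.\tag{7}$$

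**Definition 1 (Sobolev classes).** The class $\mathcal S$ consists of the statistics $V_n(g)$ with $g=\sum_{k\ge1}v_k^2h_k$, where the $v_k$ are real and $\sum_kv_k^2d_k<\infty$. Those with at most $\ell$ nonzero $v_k$ form $\mathcal S_\ell$.

### 3.2 Relation between the two classes

**Definition 2 (Projected-ecdf classes).** The statistic $P^W_{n,q}$ belongs to

- $\mathcal P_+$ if $W$ is a probability measure;
- $\mathcal P_\pm$ if $dW=w(u)\,du$ with $\int_0^1|w(u)|\,du<\infty$;
- $\mathcal P_{\sigma\pm}$ if $dW=w(u)\,du$ with $\int_0^1u(1-u)|w(u)|\,du<\infty$.

The first two classes are those of GNC. Their additional convention $W(\{0\})=0$ changes nothing, since $K_{\pm1}=0$. Statistics are compared as functions on $\Omega_q^n$. Those in Definitions 1 and 2 are continuous, by (6) and (5), so equality almost everywhere is the same as equality everywhere.

For $k\ge1$, put
$$\lambda_k(x):=\frac1{d_k}\int_{-1}^xh_k\,dF.$$

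**Theorem 1 (Relations between the classes).** *Let $q\ge1$, $n\ge2$ and $\ell\ge1$.*

*i. For a positive σ-finite $W$, we have $P^W_{n,q}\in\mathcal S$ if and only if $W$ is admissible. In that case,*
$$v_k^2=\int_{-1}^1\lambda_k^2\,d\mu,\qquad\sum_{k\ge1}v_k^2d_k=\int_0^1u(1-u)\,dW(u).\tag{8}$$
*In particular, $\mathcal P_+\subset\mathcal S$ and $P^{\rm AD}_{n,q}\in\mathcal S$.*

*ii. $\mathcal S_\ell\subset\mathcal P_{\sigma\pm}$. If $q=1$, then $\mathcal S_\ell\subset\mathcal P_\pm$.*

*iii. If $q\ge2$, no nonzero element of $\mathcal S_\ell$ equals $P^W_{n,q}$ for a finite signed measure $W$. In particular, $\mathcal S_\ell\cap\mathcal P_\pm=\{0\}$.*

The weights in *ii* are explicit. Define even, continuous functions on $(-1,1)$ by
$$\rho_0(x):=(1-x^2)^{-q/2-1},\qquad\rho_{m+1}(x):=(1-x^2)\rho_m(x)-(q+1)\,x\int_0^x\rho_m(t)\,dt,\tag{9}$$
and let $\beta:=\int_0^1(1-y^2)^{(q-1)/2}\,dy$.

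**Proposition 2 (Weights for polynomial kernels).** *For $m\ge1$, let $W_m$ be the weight with $d\mu(x)=(\pi m/\beta)\rho_m(x)\,dx$. It is admissible, it is finite if $q=1$, and*
$$g_{W_m}(1)-g_{W_m}(z)=\Big(\frac{1-z}2\Big)^m,\qquad z\in[-1,1].$$

**Remark 2.** The Rayleigh statistic has kernel $h_1(z)=(q+1)z$, so its weight is $2(q+1)W_1$. For $q=1$, the density is $w(u)=-4\pi^2\cos(2\pi u)$. Up to a factor $2$, this is the first of the cosine weights by which Corollary 3 of GNC represents the finite Sobolev statistics on the circle. For $q=2$, with $x=2u-1$, the density is
$$w(u)=24\Big(\frac{2-3x^2}{1-x^2}-3x\operatorname{artanh}x\Big).$$
This is not integrable at $0$ or $1$, in agreement with *iii*.

### 3.3 Coefficients and asymptotic null distributions

The same argument recovers the coefficients in Theorem 3 of GNC. It also gives the null limit law for every positive admissible weight.

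**Corollary 1.** *For $x,z\in[-1,1]$, we have $K_x(z)=\sum_{k\ge1}\lambda_k(x)^2h_k(z)$, where*
$$\lambda_k(x)=-\frac{\Gamma(q)\Gamma(k)}{\mathrm B(\frac12,\frac q2)\,\Gamma(k+q)}\,(1-x^2)^{q/2}\,C_{k-1}^{(q+1)/2}(x).$$
*If $W$ is positive and admissible, then, under $\mathcal H_0$, $P^W_{n,q}$ converges in law to $\sum_kv_k^2Z_k$ as $n\to\infty$. Here $v_k^2$ is given by (8), and the $Z_k\sim\chi^2_{d_k}$ are independent.*

## 4 Closing remarks

The expansion behind Theorem 1*i* is the classical computation of a spherical self-convolution. See Beran (1968), Prentice (1978), and Bilyk and Dai (2019, Lemma 4.1 and Theorem 4.2 of the arXiv version). GNC also begin by expanding the indicator of a cap. They then obtain summability from Gegenbauer inequalities and Stirling's formula, and treat the Anderson–Darling weight separately, with different computations for $q=1$ and $q\ge2$. Evaluating the expansion at $z=1$, which is Parseval's identity, replaces all of these steps and gives the sum exactly.

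For (B), GNC appeal to a solvability criterion for integral equations of the first kind. Their Theorem 4 assumes the summability condition of that criterion, and the condition is not verified for finite Sobolev kernels. Theorem 1*iii* shows that the gap cannot be closed when $q\ge2$. The recursion (9) solves the equation directly. Its solutions satisfy the same integrability condition that admits the Anderson–Darling weight.

## Appendix A. Proofs

### A.1 Proofs of Section 2

*Proof of Proposition 1.* Let $\mathbf u\cdot\mathbf v=\cos\theta$. By the definition of $K_x$,
$$K_x(1)-K_x(\cos\theta)=\mathbb P(\gamma\cdot\mathbf u\le x<\gamma\cdot\mathbf v).$$
Since $e_{-x}(-z)=-e_x(z)$ for $z\ne x$, and $-\gamma\sim\nu_q$, we have $K_{-x}=K_x$. We may therefore take $x\ge0$.

Project $\gamma$ onto a two-dimensional subspace containing $\mathbf u$ and $\mathbf v$. The polar angle of the projection is uniform and independent of its length $R$. If $q=1$, then $R=1$. Otherwise $R^2\sim\mathrm{Beta}(1,\frac{q-1}2)$, as is seen by writing $\gamma$ as a normalized Gaussian vector. In both cases, $\mathbb P(R>r)=(1-r^2)^{(q-1)/2}$ for $0\le r<1$.

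Given $R$, the events $\{\gamma\cdot\mathbf u>x\}$ and $\{\gamma\cdot\mathbf v>x\}$ are arcs of polar angles whose centres are $\theta$ apart. Their common length is $L=2\arccos(x/R)\le\pi$ if $R>x$, and $L=0$ otherwise. The part of the second arc outside the first has length
$$\min(\theta,L)=\int_0^\theta1_{\{R\cos(\varphi/2)>x\}}\,d\varphi.$$
Dividing by $2\pi$ and averaging over $R$ gives
$$K_x(1)-K_x(\cos\theta)=\frac1{2\pi}\int_0^\theta D_x(\varphi)\,d\varphi.$$
Now integrate against $\mu$. Fubini's theorem applies because $D_x\ge0$ and the left side is at most $2F(x)(1-F(x))$. ∎

### A.2 Proofs of Section 3.2

*Proof of i in Theorem 1.* The function $e_x$ has mean zero and $\int h_k^2\,dF=d_k$, so $e_x=\sum_{k\ge1}\lambda_k(x)h_k$ in $L^2(dF)$. For each $\mathbf u$, the map $f\mapsto f(\gamma\cdot\mathbf u)$ is an isometry from $L^2(dF)$ into $L^2(\nu_q)$. Thus (6) gives, for every $z\in[-1,1]$,
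$$K_x(z)=\sum_{k\ge1}\lambda_k(x)^2h_k(z).\tag{10}$$
At $z=1$, this reads $F(x)(1-F(x))=\sum_k\lambda_k(x)^2d_k$.

Let $W$ be positive and admissible, and set $v_k^2:=\int\lambda_k^2\,d\mu$. Integrating the last identity gives (8), so $\sum_kv_k^2d_k<\infty$. Since $|h_k|\le d_k$, we may also integrate (10) term by term. Hence $g_W=\sum_kv_k^2h_k$, and $P^W_{n,q}\in\mathcal S$ by (4).

Conversely, by Tonelli's theorem, the mean of (2) under $\mathcal H_0$ is $\int F(1-F)\,d\mu$. Elements of $\mathcal S$ are bounded, so $P^W_{n,q}\in\mathcal S$ forces this integral to be finite. ∎

*Proof of Proposition 2.* As $x\uparrow1$, we have $\int_0^x\rho_0=O((1-x^2)^{-q/2})$. Therefore a bound
$$|\rho_m(x)|\le B_m(1-x^2)^{-q/2},\qquad|x|<1,\tag{11}$$
holds for $m=1$ with some constant $B_1$. The right side increases with $|x|$, so (9) carries the bound from $m$ to $m+1$, with $B_{m+1}=(q+2)B_m$. By (1), $W_m$ is admissible. If $q=1$, the right side of (11) is integrable and $W_m$ is finite.

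Fix $\varphi\in(0,\pi)$, put $c:=\cos(\varphi/2)$ and $s:=\sin(\varphi/2)$, and let
$$I_m:=\int_0^c(c^2-x^2)^{(q-1)/2}\rho_m(x)\,dx,\qquad m\ge0.$$
The substitution $y=x/\sqrt{1-x^2}$ has $dy=(1-x^2)^{-3/2}dx$ and $c^2-x^2=(1-x^2)(c^2-s^2y^2)$. It gives
$$I_0=\int_0^{c/s}(c^2-s^2y^2)^{(q-1)/2}\,dy=\beta c^q/s.$$

An integration by parts, in which both boundary terms vanish, gives
$$\int_0^c(q+1)\,x\,(c^2-x^2)^{(q-1)/2}\Big(\int_0^x\rho_m\Big)dx=\int_0^c(c^2-x^2)^{(q+1)/2}\rho_m(x)\,dx.$$
Since $(1-x^2)-(c^2-x^2)=s^2$, it follows from (9) that $I_{m+1}=s^2I_m$. Thus $I_m=\beta c^qs^{2m-1}$ and, for $m\ge1$,
$$\frac{\pi m}\beta\int_{-1}^1D_x(\varphi)\rho_m(x)\,dx=\frac{2\pi m}{\beta}\,c^{1-q}I_m=2\pi m\,c\,s^{2m-1}=2\pi\frac d{d\varphi}\sin^{2m}(\varphi/2).$$
By (5), $g_{W_m}(1)-g_{W_m}(\cos\theta)=\sin^{2m}(\theta/2)=((1-\cos\theta)/2)^m$. ∎

*Proof of ii in Theorem 1.* An element of $\mathcal S_\ell$ is $V_n(g)$ for a polynomial $g$ with $\int g\,dF=0$. Write
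$$g(1)-g(z)=\sum_{m=1}^Ma_m\Big(\frac{1-z}2\Big)^m,$$
and take $W:=\sum_{m=1}^Ma_mW_m$. By Proposition 2, $W$ is absolutely continuous and admissible, it is finite if $q=1$, and $g-g_W$ is constant. Both kernels have mean zero under $F$, so $g=g_W$. Hence $V_n(g)=P^W_{n,q}$. ∎

**Remark 3.** This $W$ has a finite positive part, so it is a σ-finite signed measure in the usual sense. To see this, let $x\uparrow1$. L'Hôpital's rule gives $(1-x^2)^{q/2}\int_0^x\rho_0\to1/q$, whence $(1-x^2)^{q/2}\rho_1(x)\to-1/q$. For $m\ge2$, (9) and (11) give $(1-x^2)^{q/2}\rho_m(x)\to0$. If $g\ne0$, then $a_1=2g'(1)>0$ by (7). The density of $W$ is therefore negative near both endpoints, and it is continuous on $(0,1)$.

*Proof of iii in Theorem 1.* Let $q\ge2$. Suppose that $V_n(g)=P^W_{n,q}$, where $g=\sum_kv_k^2h_k$ is a finite sum and $W$ is a finite signed measure.

For any kernel $f$, the values of $V_n(f)$ at the samples $(\mathbf u,\dots,\mathbf u)$ and $(\mathbf u,\dots,\mathbf u,\mathbf v)$ differ by $\frac{2(n-1)}n\big(f(1)-f(\mathbf u\cdot\mathbf v)\big)$. Applying this to $g$ and $g_W$, and using (5), we get
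$$g(1)-g(\cos\theta)=\frac1{2\pi}\int_0^\theta H(\varphi)\,d\varphi,\qquad H(\varphi):=\int_{-1}^1D_x(\varphi)\,d\mu(x).$$
Because $q\ge2$, the function
$$D_x(\theta)=\big(1-x^2-x^2\tan^2(\theta/2)\big)_+^{(q-1)/2}$$
is continuous in $\theta\in[0,\pi)$. It is bounded by $1$ and $\mu$ is finite, so $H$ is continuous. Differentiation gives $H(\theta)=2\pi\sin\theta\;g'(\cos\theta)$ on $[0,\pi)$. The right derivative of $H$ at $0$ is thus $2\pi g'(1)$.

We now compute this derivative under the integral sign. We have $|\sqrt{a_+}-\sqrt{b_+}|\le\sqrt{|a-b|}$ for real $a,b$, and $t\mapsto t^{q-1}$ is $(q-1)$-Lipschitz on $[0,1]$. Hence, for all $x\in[-1,1]$ and $0<\theta\le\pi/2$,
$$\frac{|D_x(\theta)-D_x(0)|}\theta\le(q-1)\frac{\tan(\theta/2)}\theta\le q-1.$$
For fixed $|x|<1$, the numerator on the left is $O(\theta^2)$ as $\theta\downarrow0$. For $|x|=1$, it is zero. Since $|\mu|$ is finite, dominated convergence shows that the right derivative of $H$ at $0$ vanishes.

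Therefore $0=g'(1)=\sum_kv_k^2h_k'(1)$, and (7) forces every $v_k$ to be zero. ∎

### A.3 Proofs of Section 3.3

*Proof of Corollary 1.* The expansion is (10). In our normalization, the Gegenbauer differential equation and derivative formula (Szegő, 1975, Section 4.7) read
$$\big((1-x^2)^{q/2}h_k'\big)'=-k(k+q-1)(1-x^2)^{q/2-1}h_k,\qquad\frac{h_k'}{d_k}=\frac{k!\,\Gamma(q)}{\Gamma(k+q-1)}\,C_{k-1}^{(q+1)/2}.$$
For $q=1$, they follow from $T_k(\cos\theta)=\cos k\theta$. Integrating the first over $[-1,x]$ and inserting the second gives the formula for $\lambda_k$.

Giné (1975) proved that, under $\mathcal H_0$, $V_n(\sum_kv_k^2h_k)$ converges in law to $\sum_kv_k^2Z_k$ whenever $\sum_kv_k^2d_k<\infty$; see also Prentice (1978). By Theorem 1*i*, this applies to $P^W_{n,q}$, whose coefficients (8) do not depend on $n$. ∎
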